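# THE SMALL ATOMS OF A RANDOM DISTRIBUTION WITH I.I.D. CANONICAL MOMENTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $G$ be a distribution on $[0,1]$ with moments $m_1,m_2,\dots$. Once $m_1,\dots,m_{k-1}$ are fixed, $m_k$ is confined to an interval $[\underline m_k,\bar m_k]$. Its relative position there,
$$p_k=(m_k-\underline m_k)/(\bar m_k-\underline m_k),\tag{1}$$
is the $k$th canonical moment of $G$ [4]. The prior $\nu$ which Rolph [20] put on mixing distributions makes the $p_k$ independent and uniform. Write $\Pi_f$ for the prior under which they are independent with common density $f$. We assume throughout that
$$f\text{ is bounded on }(0,1)\text{ and bounded away from zero in a neighborhood of }\tfrac12.\tag{2}$$
In a mixture problem each observation has a hidden parameter value drawn from $G$. We ask how these values cluster under $\Pi_f$.

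The answer is that, on compact subintervals of $(0,1)$, they cluster asymptotically as they would under a Dirichlet process, for every $f$ satisfying (2). Let $\pi_n$ be the $n$th orthonormal polynomial of $G$, and define the density of states $N$, the Lyapunov exponent $\lambda$ and a measure $\alpha$ on $(0,1)$ by
$$N=\lim_n\mathbb E[\pi_n^2\,G],\qquad \lambda(t)=\lim_n n^{-1}\mathbb E\log|\pi_n(t)|,\qquad \alpha(dt)=\frac{N(dt)}{2\lambda(t)}.\tag{3}$$
We prove that the small atoms of $G$, rescaled, converge to a Poisson process with intensity $\alpha(dt)\,dw/w$. In a large sample, the numbers of values in such a subinterval $I$ which occur once, twice, and so on are asymptotically independent Poisson variables with means $\alpha(I),\alpha(I)/2,\dots$. These are the limit laws of a Dirichlet process with parameter $\alpha$ [1], [7], [14]. Yet $\Pi_f$ is not a Dirichlet process unless $f$ is a beta density. We do not treat atoms which approach $0$ or $1$.

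The closest earlier result is that of Nakano, Trinh and Trinh [18]. They deduce from the beta ensembles that certain beta laws for the $p_k$ give a Dirichlet process exactly. We observe that $\nu$ is a limiting case, so Rolph's prior is a Dirichlet process that predates Ferguson's [7]. No such exact model is available for general $f$.

Pure point spectrum for random matrices of the kind used here is well known; see [2], [11]. So is the Poisson behavior of their eigenvalues and localization centers [10], [16], [17]. Klopp [13] obtained Poisson limits for resonance widths, which are analogous to our weights, with the logarithms of the widths divided by the length of the system. That scale determines a weight of size $\epsilon$ up to a factor $\epsilon^{o(1)}$, whereas sampling requires it up to a factor $1+o(1)$. For the mean density of narrow resonances at weak coupling, see the physical treatment in [15]. I know of no earlier Poisson limit on the finer scale outside the exactly solvable cases.

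Section 2 states the limit theorems. Section 3 gives a uniform renewal theorem, and Section 4 attaches each small atom to a short stretch of canonical moments. Section 5 combines the two. Section 6 identifies $\nu$.

**2. The prior as a random matrix.** Put $q_k=1-p_k$ and $q_0=1$. Let $\sigma$ be the symmetric distribution on $[-1,1]$ whose image under $z\mapsto z^2$ is $G$. Its orthonormal polynomials satisfy [4]
$$zP_k=(q_kp_{k+1})^{1/2}P_{k+1}+(q_{k-1}p_k)^{1/2}P_{k-1},\qquad P_0=1,\quad P_{-1}=0,\tag{4}$$
and $P_{2n}(z)=\pi_n(z^2)$. Let $H$ be the Jacobi matrix of (4), acting on $\ell^2\{0,1,\dots\}$. A point $t=z^2\in(0,1)$ is an atom of $G$ exactly when $K=\sum P_k(z)^2<\infty$. Its weight is then $w=2/K$, and $u=(P_k(z)K^{-1/2})_k$ is a unit eigenvector of $H$.

For a polynomial $g$, the mean of $\int g(z^2)P_k^2\,d\sigma=g(H^2)_{kk}$ is constant for large $k$. Hence $N$ exists as a weak limit. It is the image of the mean spectral measure of the two-sided stationary version of $H$. An eigenprojection of that matrix has rank at most two and a stationary diagonal, so the diagonal vanishes. Thus $N$ has no atoms. Lemma 1 will show that $\lambda$ exists and is continuous and positive on $(0,1)$.

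THEOREM 1. *Assume (2). Let the law of $G$ be $\Pi_f$, or any law absolutely continuous with respect to $\Pi_f$. Then $G$ is almost surely discrete. As $\epsilon\downarrow0$:*

(a) *The points $(t,G\{t\}/\epsilon)$ converge in distribution, in the vague topology of $(0,1)\times(0,\infty)$, to a Poisson process with intensity $\alpha(dt)\,dw/w$.*

(b) *For each compact interval $I\subset(0,1)$, $\#\{t\in I:G\{t\}>\epsilon\}/\log(1/\epsilon)\to\alpha(I)$ in probability.*

THEOREM 2. *Under the same hypotheses, let $t_1,\dots,t_n$ be a sample from $G$. The points $(t,j)$, where $t$ occurs exactly $j$ times, converge in distribution, vaguely on $(0,1)\times\{1,2,\dots\}$, to a Poisson process with intensity $\alpha(dt)/j$. The number of distinct values in a compact interval $I\subset(0,1)$, divided by $\log n$, tends to $\alpha(I)$ in probability.*

Write $z=\cos\phi$ with $0<\phi<\pi/2$. We use $\phi$ and $t=\cos^2\phi$ interchangeably. Put $x_k=\frac12\log(q_k/p_k)$ and
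$$y_k=\big(q_k^{1/2}P_k,\ (zq_k^{1/2}P_k-p_{k+1}^{1/2}P_{k+1})/\sin\phi\big).$$
If $R_\phi$ is rotation through $\phi$, then (4) becomes
$$y_0=e_1,\qquad y_k=A_ky_{k-1},\qquad A_k=\operatorname{diag}(e^{x_k},e^{-x_k})R_\phi .\tag{5}$$
Let $T_{i,k}=A_k\cdots A_{i+1}$ and $T_k=T_{0,k}$.

Fix a nondegenerate compact interval $J\subset(0,\pi/2)$. The positive constants $c,C$ may change from line to line. They depend only on $f$, the intervals chosen and the test functions. By (2), $x_k$ has a density which is at most $Ce^{-2|x|}$ and is bounded below near $0$. Also
$$q_k^{1/2}P_k=\langle e_1,y_k\rangle,\qquad p_k^{1/2}P_k=\langle e_1,R_\phi y_{k-1}\rangle,\tag{6}$$
so on $J$ we have $P_k^2\le|y_k|^2+|y_{k-1}|^2$ and $|y_k|\le C(|P_k|+|P_{k+1}|)$.

**3. A uniform renewal theorem.** All estimates in this section are uniform over $J$.

LEMMA 1. *Let $a,v$ be unit vectors.*

(a) *For $n\ge2$, given $x_1,\dots,x_{n-2}$, the probability that $\log\langle a,T_nv\rangle^2$ differs by more than $u$ from $\log|T_{n-2}v|^2$, or from $\log|T_nv|^2$, is at most $Ce^{-cu}$.*

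(b) *There is a continuous positive function $\lambda$ such that $\log|T_nv|^2$ has mean $n\lambda+O(1)$ and variance at most $Cn$.*

(c) *For some $\beta>0$, $\mathbb E|T_nv|^{-\beta}\le Ce^{-cn}$.*

PROOF. The variables $e^{\pm x_k}$ have bounded densities. If $|b|\le1$, the set of $\xi>0$ with $|\xi+b/\xi|\le\epsilon$ has length at most $2\epsilon$. Hence
$$\mathbb P\big(|b_1e^{x_k}+b_2e^{-x_k}|\le\epsilon\max|b_i|\big)\le C\epsilon .$$
Now $\langle a,T_2v\rangle$ is a combination of the four terms $e^{\pm x_1\pm x_2}$. One coefficient has modulus at least $c$, because the entries of $R_\phi$ are bounded away from zero. Applying the last bound twice gives $\mathbb P(|\langle a,T_2v\rangle|\le\epsilon)\le C\epsilon^{1/2}$. Since step $k$ changes the logarithm of a norm by at most $|x_k|$, (a) follows.

Let $b_n=\mathbb E\log\|T_n\|^2$. If $a$ is the direction most expanded by $T_{2,n}$, then $|T_nv|\ge\|T_{2,n}\|\,|\langle a,T_2v\rangle|$. So $b_n-C\le\mathbb E\log|T_nv|^2\le b_n$. Thus $b_n$ is additive up to a bounded error, and $b_n=n\lambda+O(1)$. As a uniform limit of continuous functions, $\lambda$ is continuous.

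The matrices $A_k$ generate a noncompact group, and by (a) they preserve no finite set of lines. Furstenberg's theorem [9] therefore gives $\lambda>0$. The estimate of the mean shows that the Doob martingale of $\log|T_nv|^2$ has increments bounded by $2|x_k|+C$. This proves (b).

Choose $n_0$ with $\mathbb E\log|T_{n_0}v|\ge1$ for all $v$ and $\phi$. For small $\beta$, $\mathbb E|T_{n_0}v|^{-\beta}\le1-\beta/2$. Iteration gives (c). ∎

By (a) and (6), this $\lambda$ is the one in (3). The next lemma, a splitting in the manner of [19], lets us perturb the length of one solution without disturbing another.

LEMMA 2. *Let $\phi,\phi'\in J$ with $|\phi-\phi'|\ge\delta$, and let $v,v'\ne0$. Then $(T_n(\phi)v,T_n(\phi')v')$ has the law of $(Z,e^SZ')$. Here $S$ is a sum of $n'$ independent uniform variables on $[-c\delta^4,c\delta^4]$, the number $n'$ is binomial $(\lfloor n/4\rfloor,c\delta^{16})$, and the uniform variables are independent of $(n',Z,Z')$.*

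PROOF. Identify $\mathbb R^2$ with $\mathbb C$, so that $A_ky=\cosh x_k\,e^{i\phi}y+\sinh x_k\,\overline{e^{i\phi}y}$. Near the origin consider the map
$$(x_1,\dots,x_4)\mapsto\big(\log T_4(\phi)v,\ \log T_4(\phi')v'\big)\in\mathbb C^2 .$$
At the origin its $k$th partial derivative is $\big((\bar v/v)e^{-2ik\phi},(\bar v'/v')e^{-2ik\phi'}\big)$. Its real Jacobian is therefore, in modulus, one quarter of the Vandermonde determinant of $e^{\pm2i\phi},e^{\pm2i\phi'}$. This is at least $c\delta^2$.

The first and second derivatives are bounded. By the inverse function theorem, the image of a small ball covers a cube of half-side $c\delta^4$ about the image of the origin. On this cube the image law dominates $c$ times Lebesgue measure.

So four steps can be simulated as follows. With probability $c\delta^{16}$, multiply the two vectors by $e^{4i\phi+V_1+iV_2}$ and $e^{4i\phi'+V_3+iV_4}$, where the $V_i$ are independent and uniform on $[-c\delta^4,c\delta^4]$. Otherwise multiply them by factors whose law depends only on their directions. The variables $V_3$ affect no direction. Let $S$ be their sum. ∎

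For $a,y\neq0$ put
$$X_m=\log\langle a,T_my\rangle^2,\qquad Y_m=\log(|a|^2|T_my|^2).$$
The following is a uniform version, for our matrices, of Kesten's renewal theorem [12].

LEMMA 3. (a) *For all $b$, $\sum_{m\ge2}\mathbb P(b\le X_m\le b+1)\le C$.*

(b) *Let $0\le F\le1$ vanish outside $[-M,M]$, and put $U(y)=\sum_{m\ge2}\mathbb EF(X_m)$. Then $U(y)\to\lambda^{-1}\int F$ as $Y_0\to-\infty$, and $U(y)\to0$ as $Y_0\to+\infty$. For fixed $M$, both limits are uniform in $\phi$, $F$ and the directions of $a$ and $y$.*

PROOF. Apply Lemma 1(c) at the first visit of $Y$ to a unit interval. The mean number of visits is then bounded, so
$$\sum_m\mathbb Ee^{-c|Y_m-b|}\le C\quad\text{for all }b.\tag{7}$$
With Lemma 1(a), this proves (a). The limit as $Y_0\to+\infty$ follows from Lemma 1(a),(c).

Let $b>Y_0$, and let $\tau$ be the first time that $Y_m\ge b$. Then $\mathbb E\tau<\infty$ by Lemma 1(c). Summing over the value of $\tau$ and using (7) and the exponential tails of $x_k$ gives
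$$0\le\mathbb E(Y_\tau-b)\le C.\tag{8}$$
Apply Lemma 1(b) to $\mathbb EY_n$, once from time $0$ and once from time $\tau\wedge n$, and let $n\to\infty$. This gives $\mathbb EY_\tau=Y_0+\lambda\mathbb E\tau+O(1)$. By Lemma 1(c), the mean time spent below $b$ after $\tau$ is bounded. By (7) and Lemma 1(a), replacing $Y_{m-2}$ by $X_m$ changes the mean time spent below $b$ by $O(1)$. Hence
$$\sum_{m\ge2}\mathbb P(X_m<b)=(b-Y_0)/\lambda+O(1).$$
Consequently, when $Y_0<-M$ and $D>2M$,
$$\frac1D\int_0^DU(e^{-u/2}y)\,du=\frac1\lambda\int F+O(1/D).\tag{9}$$

Fix $D$. Use Lemma 2, pairing the given angle with one at a fixed distance from it. It shows that the total variation distance between $T_ny$ and $e^{-u/2}T_ny$ tends to zero as $n\to\infty$, uniformly for $0\le u\le D$. The terms of $U(y)$ with $m\ge n+2$ sum to $\mathbb EU(T_ny)$, and $U$ is bounded. For fixed $n$ the other terms tend to zero as $Y_0\to-\infty$. So $U(e^{-u/2}y)-U(y)\to0$ uniformly for $0\le u\le D$. Now use (9) and let $D\to\infty$. ∎

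**4. Localization of the atoms.** Call $\phi$ *tempered* if $|y_h(\phi)|/(h+1)\to0$. Its *center* is the least $h$ maximizing this ratio. Every atom is tempered. So is $G$-almost every $\phi\in J$, because $\int P_h^2\,d\sigma=1$. We need localization in the following quantitative form. The proof is in the spirit of [2] and [11].

LEMMA 4. *There is a random $\Theta\ge1$ with $\mathbb P(\Theta>s)\le Ce^{-cs}$ for which the following hold, with $\theta_k=\Theta+C\log(k+2)$. For all $k$ and $j$,*
$$|x_{k+1}|+\dots+|x_{k+j}|\le\theta_k+Cj.\tag{10}$$
*For every tempered $\phi\in J$ with center $k$,*
$$|y_h|\le e^{\theta_k-c(h-k)}|y_k|\quad(h\ge k),\qquad |y_i|\le e^{\theta_k-c(h-i)}|y_h|\quad(i\le h\le k).\tag{11}$$

PROOF. We use one observation. Suppose two independent random subsets of $J$ each consist of at most $\ell$ closed intervals, and each contains any given point with probability at most $\epsilon$. Then they meet with probability at most $2\ell\epsilon$. Indeed, if they meet, a left endpoint of one lies in the other.

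For small $\eta>0$ define subsets of $J$ by
$$B_1(i,h,n)=\{|y_h|\le e^{\eta(h-i)-n}|y_i|\},$$
$$B_2(h,r)=\{|T_{h,h+r}v|^2+|T_{h-r,h}^{-1}v|^2\le e^{\eta r}\text{ for some unit }v\}.$$
The first depends on $x_1,\dots,x_h$, and the second on $x_{h-r+1},\dots,x_{h+r}$. Both are described by inequalities for trigonometric polynomials; for $B_2$ use the trace and determinant of the quadratic form in $v$. So they consist of $O(h+1)$ and $O(r)$ intervals respectively. By Lemma 1(c), a given point lies in $B_1$ with probability at most $Ce^{-c(h-i+n)}$.

For $B_2$ the bound is $Ce^{-cr}$. To see this, write $T'=T_{h-r,h}$ and $T''=T_{h,h+r}$, and let $a$ be the unit vector most expanded by $T''$. Except with probability $Ce^{-cr}$, both $\|T''\|$ and $|T'e_1|$ exceed $e^{\eta r}$. A vector $v$ as in the definition then has
$$|\langle a,v\rangle|\le e^{-\eta r/2},\qquad |\det(v,T'e_1)|=|\det(T'^{-1}v,e_1)|\le e^{-\eta r/2}|T'e_1| .$$
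Thus $|\langle a,T'e_1\rangle|\le2e^{-\eta r/2}|T'e_1|$. Since $a$ is independent of $T'$, Lemma 1(a) applies.

Fix $k$ and a large $n$. Except with probability $C(k+2)^3e^{-cn}$, all of the following hold:

(i) $|x_{i+1}|+\dots+|x_{i+j}|\le n+Cj$ for all $i\le k$ and all $j$;

(ii) $B_1(k,k+r,0)$ misses $B_2(h,r)$ for all $h\ge k+n$, where $r=\lfloor(h-k)/2\rfloor$;

(iii) $B_1(i,h,n)$ misses $B_2(k,n)$ for all $i\le h\le k-n$.

If $\phi$ has center $k$, then $|y_h|\le(1+|h-k|)|y_k|$ for all $h$. So $\phi\in B_1(k,k+r,0)$ for large $r$, and $\phi\in B_2(k,n)$ if $n\le k$. By (ii), for $h\ge k+n$,
$$e^{\eta r}|y_h|^2\le|y_{h+r}|^2+|y_{h-r}|^2\le C(h-k)^2|y_k|^2 .$$
By (iii), $|y_i|\le e^{n-\eta(h-i)}|y_h|$ for $i\le h\le k-n$. By (i), at most $n$ steps next to $k$ change a norm by a factor at most $e^{Cn}$. This gives (10) and (11) with $Cn$ in place of $\theta_k$. Take $n=\lceil s+C\log(k+2)\rceil$ and sum the exceptional probabilities over $k$. ∎

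Thus every tempered point of $J$ is an atom. Since $J$ is arbitrary, $G$ is discrete.

LEMMA 5. *Let $\phi\in J$ be an atom with center $k$.*

(a) $|u_h|\le e^{C\theta_k-c|h-k|}$ *and* $e^{ck-C\theta_k}\le K\le e^{Ck+C\theta_k}$.

(b) *If $\delta=|\phi'-\phi|\le e^{-C\theta_k}$, then $|P_h(\phi')-P_h(\phi)|\le\delta e^{C\theta_k+C(h-k)_+}K^{1/2}$ for all $h$.*

(c) *Every other atom in $J$ with center at most $k$ is at distance at least $e^{-C\theta_k}$ from $\phi$.*

(d) *At most $2j+C\theta_k$ atoms in $J$ have centers in $[k-j,k]$.*

PROOF. Part (a) follows from (6), (10) and (11). For (d), each such eigenvector has half its squared norm within $C\theta_k$ of $[k-j,k]$, while $\sum u_h^2\le1$ for each $h$ when the sum runs over all eigenvectors.

For (b), put $\rho_h=|y_h(\phi)|$ and use orthonormal frames whose first vectors are $y_h/\rho_h$. In these frames $T_{i,h}(\phi)$ is upper triangular. Its diagonal entries are $\rho_h/\rho_i$ and $\rho_i/\rho_h$, and its corner is at most $\sum_{i<j\le h}e^{|x_j|}\rho_h\rho_i/(\rho_j\rho_{j-1})$ in modulus. By (10) and (11),
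$$\|T_{i,h}(\phi)\|\le e^{C\theta_k}\rho_h/\rho_i\qquad(i\le h\le k).$$
Now
$$y_h(\phi')-y_h(\phi)=\sum_{i<h}T_{i,h}(\phi)(R_{\phi'-\phi}-1)y_i(\phi').$$
Since $k\le e^{\theta_k}$, induction gives $|y_h(\phi')-y_h(\phi)|\le\delta e^{C\theta_k}\rho_h$ for $h\le k$. For $h>k$, (10) bounds $\|T_{k,h}\|$ and the norm of its derivative in $\phi$ by $e^{\theta_k+C(h-k)}$. Then (6) gives (b).

For (c), choose $n=k+C_1\theta_k$ so that both eigenvectors have norm at most $1/10$ beyond $n$. If the distance were below $e^{-C\theta_k}$ with $C$ large, (b) would put a multiple of the second eigenvector within $1/10$ of the first on $[0,n]$. They could not then be orthogonal. ∎

We now compute the atoms locally. Put
$$L=\log(1/\epsilon),\qquad s=\lceil\log^2L\rceil,\qquad r=\lceil\log^3L\rceil,$$
with $L$ large. Take compact intervals $I\subset J_0\subset J_1\subset J$, each in the interior of the next. Define the *position* of an atom to be $\sum hu_h^2$. It is within $C\theta_k$ of the center.

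For $m\ge0$, let $H_m$ be the Jacobi matrix built from $x_{m+1},\dots,x_{m+2r}$ followed by fresh independent variables, new for each $m$. It has the law of $H$, and it has its own variable $\Theta_m$. Its rows $2,\dots,2r-1$, shifted by $m$, are rows of $H$.

For $\zeta\in[0,1)$, call $H_m$ *good* if $\Theta_m\le s$ and none of its atoms in $J$ with position at most $2r$ has position within $e^{-s}$ of $\zeta+\mathbb Z$. By Lemma 5(d) and Fubini's theorem, we can fix $\zeta$ so that goodness fails with probability at most $Ce^{-cs}$. Let $\mathcal G$ be the event that $\Theta\le s$ and that $H_m$ is good for all $m\le L^2$. Then $\mathbb P(\mathcal G^c)$ is smaller than any power of $1/L$.

If $H_m$ is good, the *local atoms at $m$* are its atoms in $J_1$ with position in $r+\zeta+[0,1)$. Otherwise there are none. There are at most $Cs$ of them.

Let $\phi$ be a local atom with unit eigenvector $\tilde u$, and let $j$ be the least index maximizing $|\tilde u_j|$. Then $|j-r|\le Cs$ and $|\tilde u_j|\ge cs^{-1/2}$. Give $\phi$ the *mark*
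$$a=T_{m,m+j}(\phi)^{\top}e_1\big/\big(\tilde u_j(2q_{m+j})^{1/2}\big).$$
By (10), $|\log|a||\le Cr$. The marked local atoms depend only on $H_m$. Let $\kappa$ be their mean measure, which does not depend on $m$, and let $\kappa_1$ be its marginal in $\phi$.

LEMMA 6. *On $\mathcal G$, for each $m\le L^2$, the local atoms at $m$ map one-to-one into the atoms of $G$ with position in $m+r+\zeta+[0,1)$. The range includes all such atoms in $J_0$. If $(\phi,a)$ maps to $\phi^*$, of weight $w$, then*
$$|\phi-\phi^*|+\big|\log\langle a,y_m(\phi)\rangle^2-\log(1/w)\big|\le e^{-cr}.\tag{12}$$
*Moreover, $\kappa_1\to N/2$ vaguely on the interior of $J_0$ as $L\to\infty$.*

PROOF. On $\mathcal G$ we have $\theta_k\le2s$ for $k\le L^3$, both for $H$ and for the $H_m$. Restrict $\tilde u$ to $[2,2r-1]$ and shift it by $m$, obtaining $\hat u$. By Lemma 5(a), the discarded part and $(H-\cos\phi)\hat u$ both have norm at most $e^{-c_1r}$, for some $c_1>0$. So, up to an error $e^{-c_1r/2}$, the vector $\hat u$ is a combination of eigenvectors of $H$ whose eigenvalues are within $e^{-c_1r/2}$ of $\cos\phi$.

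Those with centers beyond $L^3$ contribute at most $e^{-L}$, by Lemma 5(a),(d). Of the others there is at most one, by Lemma 5(c). Hence there is an atom $\phi^*$ within $e^{-cr}$ of $\phi$ whose eigenvector $u^*$ is within $e^{-cr}$ of $\pm\hat u$. By Lemma 5(a), the two positions differ by $m+O(e^{-cr})$. Goodness then puts the position of $\phi^*$ in the stated interval.

The same argument runs from $H$ to $H_m$. Since distinct eigenvectors are orthogonal, the two correspondences are inverse to each other.

Next,
$$\frac1w=\frac{P_{m+j}(\phi^*)^2}{2(u^*_{m+j})^2},\qquad \langle a,y_m(\phi)\rangle^2=\frac{P_{m+j}(\phi)^2}{2\tilde u_j^2}.$$
Since $|\tilde u_j|\ge cs^{-1/2}$, Lemma 5(b) gives (12).

Finally, let $g$ be Lipschitz with support in $J_0$, and let $n=\lfloor L\rfloor$. Then
$$\tfrac12\sum_{h<n}\int g(z^2)P_h^2\,d\sigma=\sum_{\text{atoms}}g(t)\sum_{h<n}u_h^2 .$$
On $\mathcal G$, by Lemma 5(a),(d) and the correspondence just proved, the right side is within $O(r)$ of the sum of $g$ over the local atoms with $m<n$. Both quantities are always $O(ns)$. Take expectations and divide by $n$. ∎

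**5. Proof of the limit theorems.** From now on we subtract $L$ from the variables of Section 3 and write
$$X_m=\log\langle a,y_m(\phi)\rangle^2-L,\qquad Y_m=\log(|a|^2|y_m(\phi)|^2)-L.$$
Put $d=\lceil\log^4L\rceil$. Let $\omega$ be uniform on $\{0,\dots,d-1\}$ and independent of everything else. Let $\mathcal F_n$ be generated by $\omega$, by $x_1,\dots,x_n$ and by the $H_m$ with $m+2r\le n$. Since $H_m$ is independent of $\mathcal F_m$, for $n\le m$ and $F\ge0$ we have
$$\mathbb E\Big[\sum_{\text{local atoms at }m}F(\phi,X_m)\,\Big|\,\mathcal F_n\Big]=\int\mathbb E[F(\phi,X_m)\mid\mathcal F_n]\,\kappa(d\phi,da).\tag{13}$$
On the right, $\phi$ and $a$ are not random, so Section 3 applies.

PROOF OF THEOREM 1(a). Let $F\ge0$ be Lipschitz with support in $I\times[-M,M]$. Put $\tilde F=1-e^{-F}$ and $\Lambda=\iint\tilde F(t,u)\,\alpha(dt)\,du$. It suffices to show that
$$\mathbb E\Big[\Psi\exp\Big\{-\sum_{\text{atoms}}F\big(t,\log(\epsilon/w)\big)\Big\}\Big]\to e^{-\Lambda}\,\mathbb E\Psi\tag{14}$$
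for every bounded function $\Psi$ of finitely many $x_k$. Such functions approximate any density in $L^1(\Pi_f)$.

*Step 1: blocks.* On $\mathcal G$, the atoms contributing to (14) have centers between $cL$ and $CL$, by Lemma 5(a). By Lemma 6, the sum may be replaced by the sum of $F(\phi,X_m)$ over the local atoms with $2\le m\le L^2$. Put
$$n_b=\omega+bd,\qquad \Delta_b=\{n_b+2,\dots,n_{b+1}-2r\},$$
$$\Gamma_b=\{\phi\in I:\ |\log|y_{n_b}(\phi)|^2-L|\le C_1d\}.$$
Keep only the blocks with $c_0L\le n_b\le L^2/2$. Let $W_b$ be the sum of $F(\phi,X_m)$ over the local atoms with $m\in\Delta_b$ and $\phi\in\Gamma_b$.

For small $c_0$ and large $C_1$, the terms omitted have total mean $o(1)$. This follows from (13) and three observations:

- A given $m$ falls between blocks with probability $O(r/d)$, and Lemma 3(a) applies.
- For $m\le2c_0L$ or $m\ge L^2/4$, the sum of $\mathbb P(|X_m|\le M)$ is $o(1)$, by the exponential tails of $x_k$ and Lemma 1(a),(c).
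- For $m\in\Delta_b$, the probability that $|X_m|\le M$ while $\phi\notin\Gamma_b$ is at most $Ce^{-cd}$, by the same tails and Lemma 1(a).

Put $\xi_b=1-e^{-W_b}$ and $\mu_b=\mathbb E[\xi_b\mid\mathcal F_{n_b}]$. Note that $\xi_b$ is $\mathcal F_{n_{b+1}}$-measurable.

*Step 2: two angles.* Let $\delta=L^{-1/50}$. We claim that, given $\omega$,
$$\sum_b\mathbb P(\phi\in\Gamma_b)\le C,\qquad \sum_b\mathbb P(\phi,\phi'\in\Gamma_b)\le L^{-1/5}\quad\text{if }|\phi-\phi'|\ge\delta.\tag{15}$$
The first bound follows from Lemma 1(c), applied at the first $b$ with $\phi\in\Gamma_b$.

For the second, use Lemma 2 with $n=n_b\ge c_0L$. Except with probability $\exp(-L^{1/2})$, we have $n'\ge c\delta^{16}L$. The conditional density of $S$ is then at most $C\delta^{-12}L^{-1/2}=CL^{-0.26}$. Therefore
$$\mathbb P(\phi,\phi'\in\Gamma_b)\le CdL^{-0.26}\,\mathbb P(\phi\in\Gamma_b)+\exp(-L^{1/2}),$$
and (15) follows.

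*Step 3: at most one atom in a block.* The local atoms with $m\in\Delta_b$ number at most $Csd$. They are independent of $\mathcal F_{n_b}$, and their law is the same for all $b$.

The probability that two of them are closer than $\delta$ is at most $CL^{-c}$. To see this we may suppose $n_b=0$. On $\mathcal G$ they are then within $e^{-cr}$ of distinct atoms of $G$ with centers at most $2d$. If $\Theta\le\eta\log L$ with $\eta$ small, Lemma 5(c) separates those atoms by at least $2\delta$.

By (15), the mean number of pairs which share a block and both lie in $\Gamma_b$, summed over $b$, is at most
$$(Csd)^2(L^{-1/5}+CL^{-c})\to0 .$$
Hence $\xi_b$ may be replaced by the sum of $\tilde F(\phi,X_m)$ over the terms of $W_b$, with a total error $o(1)$ in $L^1$.

*Step 4: the $\mu_b$ are small.* By (13) and Lemma 3(a), $\mu_b\le C\kappa_1(\Gamma_b)$. By (15),
$$\mathbb E\sum_b\mu_b^2\le C(\kappa_1\times\kappa_1)\{(\phi,\phi')\in I^2:|\phi-\phi'|<\delta\}+CL^{-1/5}.$$
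This tends to zero, since $\kappa_1\to N/2$ and $N$ has no atoms.

*Step 5: their sum.* By Steps 1 and 3, $\sum\mu_b$ differs by $o(1)$ in $L^1$ from $\int Q\,d\kappa$, where
$$Q(\phi,a)=\sum_{b\ge0}\sum_{m\in\Delta_b}\mathbb E[\tilde F(\phi,X_m)\mid\mathcal F_{n_b}].$$
Put $g(\phi)=\lambda(\phi)^{-1}\int\tilde F(\phi,u)\,du$. Since $Y_0\le Cr-L$, Lemma 3(b) gives $\mathbb EQ\le g+o(1)$.

For a lower bound, fix $\eta>0$ and suppose that some $b$ satisfies
$$-(1-\eta)\lambda d\le Y_{n_b}\le-\eta d.\tag{16}$$
Given $\mathcal F_{n_b}$, the mean of $\sum_{m\ge n_b+2}\tilde F(\phi,X_m)$ is $g+o(1)$, by Lemma 3(b). By Lemma 1(b), $Y_{n_{b+1}-2r-1}\ge\eta\lambda d/2$ with conditional probability $1-o(1)$. So the terms beyond $\Delta_b$ contribute $o(1)$, again by Lemma 3. Thus (16) implies $Q\ge g-o(1)$.

Let $\tau$ be the first time that $Y_m\ge-\lambda d$. The first $n_b\ge\tau$ equals $\tau+j$, where $j$ is uniform on $\{0,\dots,d-1\}$ and independent of the $x_k$. By (8) and Lemma 1(b), $Y_{\tau+j}=\lambda(j-d)+O_P(d^{1/2})$. So (16) holds with probability at least $1-C\eta-o(1)$.

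As $\eta$ is arbitrary, $\mathbb E(g-Q)_+\to0$. With the upper bound, $\mathbb E|Q-g|\to0$, uniformly in $\phi\in I$ and $|\log|a||\le Cr$. Lemma 6 now gives
$$\sum_b\mu_b\to\tfrac12\int g\,dN=\Lambda\quad\text{in probability.}$$

*Step 6: conclusion.* We use the martingale method for Poisson limits; compare [8]. Set $\xi_b=\mu_b=0$ from the first $b$ at which $\mu_b>\frac12$ or $\sum_{b'\le b}\mu_{b'}>\Lambda+1$. With probability tending to one this changes nothing.

The partial products of $(1-\xi_b)/(1-\mu_b)$ form a martingale bounded by $e^{2(\Lambda+1)}$. For large $L$, $\Psi$ is known before the first block. Hence
$$\mathbb E\Big[\Psi\prod_b\frac{1-\xi_b}{1-\mu_b}\Big]=\mathbb E\Psi .$$
By Steps 4 and 5, $\prod(1-\mu_b)\to e^{-\Lambda}$ in probability. Since $1-\xi_b=e^{-W_b}$, (14) follows. ∎

PROOF OF THEOREM 1(b). Convergence in probability is preserved under absolute continuity, so we work under $\Pi_f$. Let $g$ be Lipschitz with support in the interior of $J_0$. By Lemmas 3(a), 5 and 6, the sum of $g$ over the atoms with $w>\epsilon$ is within $O_P(r)$ of
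$$\sum_{2\le m\le L^2}\ \sum_{\text{local atoms at }m}g(\phi)\,1\{X_m<0\}.$$
Replace $1\{X_m<0\}$ by $1\{m\lambda(\phi)<L\}$. The mean error is $O(L^{1/2})$, by (13) and Lemma 1: use Chebyshev's inequality for $m\le CL$ and part (c) beyond.

The new sum has $O(L)$ nonzero terms in $m$, which are $2r$-dependent and bounded by $Cs$. So its variance is $o(L^2)$. Its mean is $L\int(g/\lambda)\,d\kappa_1+O(1)=L\int g\,d\alpha+o(L)$. Since $\alpha$ has no atoms, (b) follows. ∎

PROOF OF THEOREM 2. Take $\epsilon=1/n$ and put
$$\Sigma_M=\sum\min\{nw,(nw)^{-1}\},$$
summed over the atoms in $I$ with $|\log nw|>M$. We first show that $\Sigma_M\to0$ in probability as $n\to\infty$ and then $M\to\infty$. Again it is enough to work under $\Pi_f$ and on $\mathcal G$.

The $O(r)$ atoms with position below $r+3$ have $w\ge e^{-Cr}$, and contribute $o(1)$. Those with position beyond $L^2$ contribute $o(1)$, by Lemma 5(a),(d). By Lemma 6, the rest contribute at most twice the sum of $e^{-|X_m|}1\{|X_m|>M-1\}$ over the local atoms near $I$ with $m\ge2$. By (13) and Lemma 3(a), this has mean at most $Ce^{-M}$.

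Given $G$, an atom occurs exactly $j\ge1$ times with probability at most $C_j\min\{nw,(nw)^{-1}\}$. So the atoms in $\Sigma_M$ may be neglected. The remaining atoms in $I$ are tight in number, and their multiplicities are asymptotically independent Poisson variables with means $nw$. Theorem 1(a) and the marking theorem give a Poisson limit with intensity
$$\alpha(dt)\int_0^\infty e^{-w}\frac{w^j}{j!}\,\frac{dw}{w}=\frac{\alpha(dt)}{j}.$$

Finally, the number of distinct values in $I$ differs from $\#\{t\in I:G\{t\}>1/n\}$ by a variable whose conditional mean absolute value is at most $\sum_{t\in I}\min\{nw,(nw)^{-1}\}$. This sum is tight, so Theorem 1(b) applies. ∎

**6. The uniform prior.** For Rolph's own prior the Dirichlet description is exact.

THEOREM 3. *The prior $\nu$ is the Dirichlet process with total mass one and base measure*
$$\rho(dt)=\frac{dt}{t(1-t)\,[\pi^2+\log^2(t/(1-t))]}.\tag{17}$$
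*If $f$ is not a beta density, $\Pi_f$ is not a Dirichlet process.*

PROOF. We use Theorem 4.4 of [18], with its parameter $c$ equal to one. It states the following. If $a,b>0$ and the canonical moments are independent, Beta$(1+a,1+b)$ for odd $k$ and Beta$(1,1+a+b)$ for even $k$, then $G$ is a Dirichlet process of total mass one.

Let $a,b\downarrow0$. Since $G$ depends continuously on its canonical moments, these laws converge to $\nu$, and their base measures converge to $\rho=\mathbb E_\nu G$. A Dirichlet process depends continuously on its parameter, so $\nu$ is the one with parameter $\rho$.

Since $m_1$ is uniform, the Cifarelli–Regazzini identity [3] gives, for $z>1$,
$$\log\frac z{z-1}=\mathbb E\frac1{z-m_1}=\exp\Big\{-\int\log(z-t)\,\rho(dt)\Big\}.$$
Hence $\int(z-t)^{-1}\rho(dt)=[z(z-1)\log(z/(z-1))]^{-1}$. Stieltjes inversion gives the density (17), which has total mass one.

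Now suppose that $\Pi_f$ is a Dirichlet process of total mass $\theta$. Put $M_n=\mathbb Ep_1^n$ and $\mu=M_1$. The Pólya urn rule for the product of $n+1$ sample values gives
$$(\theta+n)M_{n+1}=\theta\mu M_n+n\,\mathbb E[m_2m_1^{n-1}].$$
Substituting $m_1=p_1$ and $m_2=p_1^2+p_1q_1p_2$ gives $M_{n+1}/M_n=(n+\theta)/(n+\theta/\mu)$. These are the moment ratios of Beta$(\theta,\theta/\mu-\theta)$. ∎

That the base measure (17) produces a uniform mean was already known; see [5]. A related identity is used in [6] to characterize independence of the Dirichlet mean and variance.

EXAMPLES. (a) Comparing Theorems 1 and 3 shows that $N/(2\lambda)=\rho$ for the uniform density. Under $\nu$, the cluster locations have Cauchy logits with scale $\pi$.

(b) Rolph suggests expressing prior information by altering the conditional densities of the first two moments and leaving the rest uniform. Any such prior is absolutely continuous with respect to $\nu$. So is its posterior after finitely many observations from a mixture on the integers. Theorems 1 and 2 therefore hold for all of these with the same $\alpha=\rho$. No alteration of finitely many conditional densities can change the limiting law of the small clusters on compact subintervals of $(0,1)$.
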